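# The minimax risk of Hardy–Weinberg mixtures with an unrestricted number of populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies density estimation for multilocus genotypic data under a single assumption: the sample comes from some mixture of populations in Hardy–Weinberg and linkage equilibrium. The number of populations is unrestricted. Such mixtures form a set of full dimension in the simplex, so counting parameters suggests no gain over the empirical distribution. We show that the gain can be exponential in the number $L$ of loci. We determine the minimax squared Hellinger risk at every sample size $n$, up to a factor polynomial in $L$. For biallelic loci there are $3^L$ genotypes, consistent estimation starts at $n\approx(17/8)^L$, and the rate $3^L/n$ becomes optimal only at $n\approx(3\cdot2^{1/3})^L$. The exponent is explicit throughout. The penalized likelihood estimator of Bontemps and Toussile attains this risk up to a factor of order $L\ln(nL)$, and it adapts to the set of clustering variables.

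## 1. Introduction

Bontemps and Toussile (2013), building on Toussile and Gassiat (2009), select the number $K$ of populations and the set $S$ of clustering variables in a latent class model by penalized likelihood. They treat two settings. In Case 1 each variable is a single categorical observation. In Case 2 it is an unordered pair of alleles, drawn independently within each population. Their oracle inequality has the same form in both cases, and it lets $K$ grow up to the sample size.

The two cases separate once $K$ is unrestricted. In Case 1 every distribution is a mixture of point masses, so the union of the models is the whole simplex. In Case 2 no population is more than half heterozygous at a biallelic locus, and the union is a proper convex set. It is nevertheless a broad model. It contains the admixture model of Pritchard, Stephens and Donnelly (2000) with any law for the ancestry proportions, as well as continuous variation of allele frequencies and inbreeding. We ask how many individuals are needed to learn an element of this union, and whether penalized likelihood makes the best use of them.

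Existing risk bounds for categorical mixtures count components or parameters. This is so for the oracle inequality of Derman and Le Pennec (2017), the low-rank rates of Chhor, Klopp and Tsybakov (2024) and Tang et al. (2026), and the rates for finite dictionaries of Compton et al. (2026). The union has full dimension, so such a count does not improve on the number of genotypes divided by $n$.

The closest earlier work is on channel resolvability. Han and Verdú (1993) showed that Shannon capacity governs the number of inputs needed to approximate an arbitrary output distribution. A biallelic locus is the binomial channel with two trials, whose capacity is $\ln(17/8)$ (Zieder et al., 2024). Our first threshold can be anticipated from these two facts. Error exponents for randomly drawn inputs were obtained by Hayashi (2006) and Yagli and Cuff (2019). He, Pradhan and Winter (2024) showed that random inputs can be suboptimal at high rates, and gave exact error exponents for noiseless channels and bounds for noisy ones. These works approximate a known distribution. We need an optimal approximation of every mixture, together with a converse valid for every estimator, and we know of no earlier matching bounds of this kind.

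Section 2 describes the models and the estimator. Section 3 states and proves the risk bounds, and Section 4 evaluates them. The technical proofs are in the Appendices.

## 2. Models and methods

### 2.1. Framework

There are $L$ loci, and locus $l$ has $A_l$ alleles, with $2\le A_l\le A_{\max}$. A genotype at one locus is an unordered pair $x=\{i,j\}$. Put $\eta(x)=1$ if $i\ne j$ (a heterozygote) and $\eta(x)=0$ otherwise. The Hardy–Weinberg law with allele frequencies $p$ is
$$w_p(\{i,j\})=2^{\eta(\{i,j\})}p_ip_j .$$
A *population* is a product $W=w_{p^1}\otimes\cdots\otimes w_{p^L}$. The number of multilocus genotypes is $N=\prod_l A_l(A_l+1)/2$.

The model $\mathcal M_{(K,S)}$ consists of the mixtures of at most $K$ populations that share their frequencies at the loci outside $S$. Its number of parameters is
$$D_{(K,S)}=K-1+K\sum_{l\in S}(A_l-1)+\sum_{l\notin S}(A_l-1).$$
Let $\mathcal M_{(\infty,S)}=\bigcup_K\mathcal M_{(K,S)}$. When $S$ contains all the loci we write $\mathcal M_K$ and $\mathcal M_\infty$. By Carathéodory's theorem, $\mathcal M_\infty$ also contains all continuous mixtures of populations.

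We observe $n$ independent genotypes with law $P_0$. With $\mathbf h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, the minimax risk is
$$R_n=\inf_{\widehat P}\ \sup_{P_0\in\mathcal M_\infty}\mathrm E_{P_0}\,\mathbf h^2(P_0,\widehat P).$$
The letter $C$ denotes absolute constants. The constants $c$, and those in $O(\cdot)$, depend only on $A_{\max}$. All may change from line to line.

### 2.2. Model selection through penalization

Set $\varepsilon=1/(2nLA_{\max})$ and $\lambda=\ln(1/\varepsilon)$. Let $\mathcal M^\varepsilon_{(K,S)}$ be the submodel in which all allele frequencies are at least $\varepsilon$. The competing indices are $(1,\emptyset)$ and the pairs with $2\le K<n$ and $S\neq\emptyset$. The estimator $\widetilde P$ minimizes, over these indices and over $Q\in\mathcal M^\varepsilon_{(K,S)}$, the criterion $-\frac1n\sum_i\ln Q(X_i)+\mathbf{pen}_n(K,S)$, where
$$\mathbf{pen}_n(K,S)=\kappa\Big(5+\sqrt{\max\big(\tfrac{\ln n+\ln L}2,\ \tfrac{\ln2}2+\ln L\big)}\Big)^2\frac{D_{(K,S)}}n .$$

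Theorem 1 of Bontemps and Toussile (2013) provides an absolute constant $\kappa$ with the following property. If
$$4\sqrt{LA_{\max}}\le2^{2L+1}-1,\tag{1}$$
then for every $P_0$,
$$\mathrm E_{P_0}\mathbf h^2(P_0,\widetilde P)\le C\Big(\inf_{(K,S)}\big\{\mathbf{KL}(P_0,\mathcal M^\varepsilon_{(K,S)})+\mathbf{pen}_n(K,S)\big\}+\frac1n\Big).\tag{2}$$
Note that $\mathbf{pen}_n(K,S)\le C\lambda D_{(K,S)}/n$.

### 2.3. Effective numbers of genotypes

For a locus with $A$ alleles we define a function $z_A(t)$ of $t>0$. For $t\ge1$,
$$z_A(t)=A+\binom A2\,2^{-1/t}.$$
For $0<t<1$, put $\alpha=1/(1-t)$ and
$$z_A(t)=\min_{0<y<1}\ \max_{1\le r\le A}F_r(y)^{1/(\alpha-1)},$$
$$F_r(y)=r^{1-2\alpha}\Big[\Big(\frac A{1-y}\Big)^{\alpha-1}+(r-1)\Big(\frac{A(A-1)}y\Big)^{\alpha-1}\Big].$$

To interpret $F_r$, let $w_U$ be the Hardy–Weinberg law with uniform frequencies on a set $U$ of alleles. Let $q_y$ be the law that is heterozygous with probability $y$, and is uniform among homozygotes and among heterozygotes. Then
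$$F_r(y)=\sum_xw_U(x)^\alpha q_y(x)^{1-\alpha}\qquad\text{when }|U|=r.\tag{3}$$

Lemma 1 below shows that $z_A$ is nondecreasing and at least $A$. We write $z_A(0)$ for its limit at $0$. Its limit at infinity is the actual number $A(A+1)/2$ of genotypes. Finally, let
$$Z_S(t)=\prod_{l\in S}z_{A_l}(t),\qquad \Psi_S(n)=\inf_{t>0}\Big(\frac{Z_S(t)}n\Big)^{t/(1+t)} .$$
We drop the index $S$ when it contains all the loci.

## 3. Minimax risk and non-asymptotic bounds

### 3.1. Main results

**Theorem 1.** *For all $n\ge1$ and $L\ge1$,*
$$(L+1)^{-c}\,\Psi(n)\le R_n\le(L+1)^{c}\,\Psi(n).$$

**Theorem 2.** *Assume (1). For every nonempty $S$ and every $P_0\in\mathcal M_{(\infty,S)}$,*
$$\mathrm E_{P_0}\mathbf h^2(P_0,\widetilde P)\le C\,A_{\max}\,\lambda\,\Big(|S|\,\Psi_S(n)+\frac Ln\Big).$$

**Theorem 3.** *If $\ln n\le\ln Z(0)-c\sqrt L$, then $R_n\ge1/12000$. If $\ln n\ge\ln Z(0)+\delta L$ with $\delta>0$, then $R_n\le(L+1)^ce^{-\delta'L}$, where $\delta'>0$ depends only on $\delta$ and $A_{\max}$.*

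Some comments are in order.

- Theorem 1 gives the exact exponent of the risk whenever $n$ grows exponentially with $L$. The numbers of alleles may differ between loci.
- The estimator $\widetilde P$ is given neither $S$ nor $t$. Theorem 1, applied to the loci of $S$ with the other loci fixed at a homozygous genotype, shows that no estimator has worst-case risk below $(|S|+1)^{-c}\Psi_S(n)$ on $\mathcal M_{(\infty,S)}$.
- The proof of Theorem 2 uses a model with about $n\Psi_S(n)$ populations. It therefore matters that the collection allows $K$ to grow with $n$.
- In Case 1 the analogous risk is of order $\min(1,\prod_lA_l/n)$, that of an arbitrary distribution. The improvement is specific to Case 2.

### 3.2. A general tool for lower bounds

Call populations $W_1,\dots,W_k$ a *private family of size $k$ and mass $m$* if there are sets of genotypes $B_i$ with
$$W_i(B_i)\ge m,\qquad W_j(B_i)=0\quad(j\ne i).$$
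We may take $B_i$ inside the support of $W_i$, which makes the $B_i$ disjoint. Taking products of private families on disjoint sets of loci multiplies their sizes and their masses.

In coding terms these are codes without undetected errors. Csiszár and Narayan (1995) showed that such codes reach capacity when the positive entries of the channel factorize, as those of $w_U(x)$ do.

**Proposition 1.** *If a private family of size $k$ and mass $m$ exists, then $R_n\ge\frac1{3000}\min(m,k/n)$.*

*Proof.* Two homozygous point masses form a private family of size $2$ and mass $1$, so we may assume $k\ge2$. Put $j=\lfloor k/2\rfloor\ge k/3$. For $\theta\in[-\frac12,\frac12]^j$ let
$$P_\theta=\frac1{2j}\sum_{i=1}^j\big[(1+\theta_i)W_{2i-1}+(1-\theta_i)W_{2i}\big]\in\mathcal M_\infty .$$
Let $\bar P$ be its value at $\theta=0$, so that $\frac12\bar P\le P_\theta\le\frac32\bar P$. Define a symmetric matrix $G$ by
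$$\theta^TG\theta=\sum_{x:\bar P(x)>0}\frac{(P_\theta(x)-\bar P(x))^2}{\bar P(x)}.$$
On $B_{2i-1}\cup B_{2i}$ we have $|P_\theta-\bar P|=|\theta_i|\bar P$, and this set has $\bar P$-mass at least $m/j$. Hence every eigenvalue of $G$ is at least $m/j$. Moreover,
$$\mathbf h^2(P_\theta,P_{\theta'})\ge\tfrac16(\theta-\theta')^TG(\theta-\theta'),$$
and the Fisher information of the sample satisfies $\mathcal I(\theta)\preceq2nG$.

Given an estimator $\widehat P$, let $\widehat\theta$ minimize $\mathbf h(\widehat P,P_\theta)$. Then $\mathbf h(P_{\widehat\theta},P_\theta)\le2\mathbf h(\widehat P,P_\theta)$. Give $\theta$ the prior density $\prod_i2\cos^2(\pi\theta_i)$, which vanishes on the boundary and has information matrix $4\pi^2\,\mathrm{Id}$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that
$$\mathrm E(\widehat\theta-\theta)(\widehat\theta-\theta)^T\succeq\big(\mathrm E\,\mathcal I(\theta)+4\pi^2\,\mathrm{Id}\big)^{-1}.$$
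Therefore
$$R_n\ge\frac1{24}\operatorname{tr}\big[G(2nG+4\pi^2\mathrm{Id})^{-1}\big]\ge\frac1{24}\cdot\frac m{2nm/j+4\pi^2}\ge\frac{\min(m,j/n)}{1000}.\qquad\square$$

Only a lower bound on $G$ was needed. The populations may overlap arbitrarily outside their private sets.

### 3.3. Proof of Theorem 2

The bias term in (2) is controlled by the following result, proved in Appendix A.

**Proposition 2.** *For every $P\in\mathcal M_\infty$, every integer $k\ge1$ and every $t>0$, some $Q\in\mathcal M_{3k}$ satisfies*
$$\mathbf h^2(P,Q)\le2\,\big(Z(t)/k\big)^t.$$

Fix $t>0$ and put $\psi=(Z_S(t)/n)^{t/(1+t)}\ge1/n$. Since $\mathbf h^2\le2$, we may assume $\psi<1/6$. Let $k=\lceil n\psi\rceil$ and $K=3k$. Then $K\le6n\psi<n$ and $(Z_S(t)/k)^t\le\psi$.

Write $P_0=P_S\otimes W$, where $W$ is a population on the loci outside $S$. Proposition 2, applied on $S$, gives a mixture $Q$ of at most $K$ populations with $\mathbf h^2(P_S,Q)\le2\psi$.

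In $Q$ and $W$, replace each frequency vector $p$ at locus $l$ by $(1-A_l\varepsilon)p+\varepsilon$. This yields $Q'\otimes W'\in\mathcal M^\varepsilon_{(K,S)}$ with
$$Q'\ge(1-1/n)Q,\qquad W'\ge(1-1/n)W,\qquad Q'\ge\varepsilon^{2|S|}.$$
Thus $\mathbf h^2(Q,Q')\le2/n$ and $\mathbf{KL}(W,W')\le2/n$. For any two laws, $\mathbf{KL}(P,P')\le(2+\ln\max_xP(x)/P'(x))\,\mathbf h^2(P,P')$ (Massart, 2007, Lemma 7.23). We obtain
$$\mathbf{KL}(P_0,Q'\otimes W')\le(2+2|S|\lambda)(4\psi+4/n)+2/n\le C|S|\lambda\psi .$$
Also $D_{(K,S)}\le A_{\max}(6n\psi|S|+L)$. Insert both bounds in (2) and take the infimum over $t$. $\square$

### 3.4. Proofs of Theorems 1 and 3

We first express $z_A$ through the joint law of two numbers: the number $r$ of alleles that a population uses at a locus, and the heterozygosity $\eta$ of the observed genotype.

Let $\nu$ be a law on the pairs $(r,\eta)\in\{1,\dots,A\}\times\{0,1\}$ other than $(1,1)$. The numbers of homozygotes and heterozygotes made from $r$ alleles are $b_r(0)=r$ and $b_r(1)=\binom r2$. With $H$ denoting Shannon entropy, define
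$$H_1=H(\eta)+\mathrm E\ln b_A(\eta),\qquad H_2=H(\eta\mid r)+\mathrm E\ln b_r(\eta),\qquad J=\mathrm E\ln(r^2/2^\eta),$$
$$I(\nu)=H_1-H_2,\qquad\Delta(\nu)=J-H_2 .$$
Here $\Delta\ge0$ is the conditional divergence between $\nu(\eta\mid r)$ and the law of $\eta$ under $w_U$ with $|U|=r$. The quantities $H_1$ and $J$ depend only on the two marginals of $\nu$. We call $\nu$ *saturated* if it maximizes $H_2$ among the laws with the same marginals.

The next two results are proved in Appendix B.

**Lemma 1.** *For $t>0$, $\ \ln z_A(t)=\max_\nu\{I(\nu)-\Delta(\nu)/t\}$. For every $\sigma\in[0,1]$, all maximizers of $\sigma I-(1-\sigma)\Delta$ are saturated.*

**Proposition 3.** *Let $\nu$ be saturated. On $\ell\ge1$ loci with $A$ alleles each, there is a private family of size at least $(\ell+1)^{-c}e^{\ell I(\nu)}$ and mass at least $(\ell+1)^{-c}e^{-\ell\Delta(\nu)}$.*

**Lower bound in Theorem 1.** Let $L_A$ be the number of loci with $A$ alleles. For a choice of one law $\nu_A$ for each $A$ with $L_A>0$, put
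$$u=\sum_AL_AI(\nu_A)-\ln n,\qquad v=-\sum_AL_A\Delta(\nu_A).$$
The pairs $(u,v)$ form a compact set $\mathcal K\subset\mathbb R^2$. Lemma 1, with $\sigma=t/(1+t)$, gives
$$\ln\Psi(n)=\min_{0\le\sigma\le1}f(\sigma),\qquad f(\sigma)=\max_{(u,v)\in\mathcal K}\{\sigma u+(1-\sigma)v\}.\tag{4}$$

Let $\sigma^*$ be a minimizer. By the minimax theorem, the convex hull of $\mathcal K$ contains a point $(\bar u,\bar v)$ with $\min(\bar u,\bar v)=\ln\Psi(n)$. Write it as a combination of at most three points of $\mathcal K$, with positive weights $\rho_i$. Since $\sigma^*\bar u+(1-\sigma^*)\bar v\ge f(\sigma^*)$, each of these points attains $f(\sigma^*)$. By Lemma 1, all the corresponding laws $\nu_{A,i}$ are saturated.

Split the $L_A$ loci into groups whose sizes are within $1$ of $\rho_iL_A$. Apply Proposition 3 with $\nu_{A,i}$ to each nonempty group, and take the product of the resulting families. As $I$ and $\Delta$ are bounded, its size $k$ and mass $m$ satisfy
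$$k/n\ge(L+1)^{-c}e^{\bar u},\qquad m\ge(L+1)^{-c}e^{\bar v}.$$
Proposition 1 concludes.

**Upper bound in Theorem 1.** Take for $\nu_A$ the law with $r=1+\eta$ and $\nu_A(\eta=1)=(A-1)/(A+1)$. Then $u=\ln(N/n)$ and $v=-\ln2\sum_l(A_l-1)/(A_l+1)$. So (4), together with the limit $t\to\infty$, shows that
$$\Psi(n)=N/n\quad\text{for }n\ge n_*:=N\,2^{\sum_l(A_l-1)/(A_l+1)}.\tag{5}$$
In this range the empirical distribution suffices, because its expected $\chi^2$ divergence from $P_0$ is at most $N/n$.

For $n<n_*$ we have $\lambda=O(L)$, and Theorem 2 applies if (1) holds. If (1) fails, then $L$ and $n_*$ are $O(1)$, and the bound follows from $\Psi(n)\ge1/n$. $\square$

**Proof of Theorem 3.** For the second assertion, fix $t>0$ such that $z_A(t)\le e^{\delta/2}z_A(0)$ for all $A\le A_{\max}$, and use Theorem 1.

For the first, Lemma 1 and compactness give
$$\ln z_A(0)=\max\{I(\nu):\Delta(\nu)=0\}.\tag{6}$$
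Fix a maximizer $\nu_A$ for each $A$. Independently at each locus, draw $r$ from $\nu_{A_l}$ and then a uniform set $U_l$ of $r$ alleles. Let $W_U=\bigotimes_lw_{U_l}$, let $X\sim W_U$, and let $\bar P$ be the unconditional law of $X$.

Both $\imath=\ln(W_U(X)/\bar P(X))$ and $\phi(U)=2\sum_l\ln|U_l|$ are sums of $L$ independent bounded variables, and $\mathrm E\,\imath=\ln Z(0)$. Choose $\tau=O(\sqrt L)$ so that each is farther than $\tau$ from its mean with probability at most $1/8$. Call $U$ typical if $|\phi(U)-\mathrm E\phi|\le\tau$.

If $U,U'$ are typical and both give $x$ positive probability, then $W_{U'}(x)\ge e^{-2\tau}W_U(x)$. Suppose that $U$ is typical and $W_U(x)/\bar P(x)\ge Z(0)e^{-\tau}$. An independent copy $U'$ then satisfies
$$\Pr\big(U'\text{ typical},\ W_{U'}(x)>0\big)\le e^{2\tau}\frac{\bar P(x)}{W_U(x)}\le\frac{e^{3\tau}}{Z(0)}.$$

Draw $k=\lceil Z(0)e^{-3\tau}/4\rceil$ copies and discard the atypical ones. Let $B_i$ be the set of genotypes produced by the $i$th copy and by no other retained copy, with $B_i=\emptyset$ for a discarded copy. The expected mass of $B_i$ under the $i$th copy is at least $\frac34\cdot\frac34>\frac12$. In some draw, therefore, at least $k/3$ of these masses are at least $1/4$. We have a private family of mass $1/4$ and size at least $Z(0)e^{-3\tau}/12$, which is at least $n$ for a suitable $c$. Proposition 1 concludes. $\square$

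## 4. Explicit values

### 4.1. The consistency threshold

For $2\le A\le17$,
$$z_A(0)=\frac{A(A+15)}{16},$$
to be compared with $A(A+1)/2$ genotypes.

To see this, call the right-hand side $z$. Let $q$ give mass $1/z$ to each homozygote and $1/(8z)$ to each heterozygote. For $|U|=r$,
$$\mathbf{KL}(w_U,q)=\ln z+(1-1/r)\ln16-2\ln r\le\ln z,$$
with equality for $r=1,2$. In (6), $I$ is the mutual information between $U$ and the genotype, so it is at most $\ln z$. Equality holds when $r\in\{1,2\}$ and the genotype has law $q$. This requires $\Pr(r=2)=2(A-1)/(A+15)$, which is possible for $A\le17$.

### 4.2. Biallelic loci

For $A=2$, the function $F_1$ increases, $F_2$ decreases on $(0,\frac12]$, and they cross in that interval. Evaluating at the crossing gives
$$z_2(t)=\begin{cases}2+2\big(2^{(1+t)/(1-t)}-1\big)^{-(1-t)/t},&0<t<1,\\[2pt] 2+2^{-1/t},&t\ge1.\end{cases}$$
Write $n=\beta^L$, and let $H(y)$ be the binary entropy. There are four regimes.

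| Sample size | $\Psi(n)^{1/L}$ |
|---|---|
| $\beta\le17/8$ | $1$ |
| $17/8\le\beta\le5\cdot2^{-3/5}\approx3.30$ | $\inf_{0<t\le1}(z_2(t)/\beta)^{t/(1+t)}$ |
| $\beta=2e^{H(y)}$ with $\frac15\le y\le\frac13$ | $2^{-y}$ |
| $\beta\ge3\cdot2^{1/3}\approx3.78$ | $3/\beta$ |

The first row follows from the monotonicity of $z_2$, and the last is (5). For $t\ge1$, the maximizer in Lemma 1 has $r=1+\eta$ and $y=\nu(\eta=1)=2^{-1/t}/z_2(t)$. It satisfies $\Delta=y\ln2$ and $I+\Delta=\ln2+H(y)$. When $\ln\beta=I+\Delta$, it supplies a horizontal supporting line of $f$ in (4), which gives the third row. For smaller $\beta$, the supporting line at $t=1$ is increasing, which gives the second.

The hard mixtures of the third regime are simple. Let an individual with $j$ heterozygous loci reproduce by selfing. Its progeny form a population, which returns the parental genotype with probability $2^{-j}$ and produces no other genotype with $j$ heterozygous loci. These populations form a private family, so
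$$R_n\ge\frac1{3000}\max_{0\le j\le L}\min\Big\{2^{-j},\ \frac1n\binom Lj2^{L-j}\Big\}.$$

## 5. Conclusion

Hardy–Weinberg equilibrium within populations remains informative when nothing is assumed about their number. The function $\Psi$ measures this information up to polynomial factors, and the penalized criterion of Bontemps and Toussile recovers it without further tuning.

We have not identified the polynomial factor in Theorem 1. Theorem 2 concerns exact likelihood maximization with the theoretical penalty, and does not cover the EM algorithm or the penalty calibrated by slope heuristics. The matching of the two bounds uses diploidy, and we make no claim for higher ploidy.

## Appendix A. Approximation by few populations

The first lemma reduces arbitrary allele frequencies to uniform ones. Its analogue for Shannon entropy follows from Harremoës and Topsøe (2001).

**Lemma 2.** *Let $\alpha>1$ and $c_0,c_1>0$. Every maximizer over the simplex of*
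$$F(p)=c_0\sum_ip_i^{2\alpha}+c_1\sum_{i<j}(p_ip_j)^\alpha$$
*is uniform on its support.*

*Proof.* Suppose that a maximizer has $p_1>p_2>0$. Keep $a=p_1+p_2$ and the other coordinates fixed, and write $p_1=ae^u/(2\cosh u)$ and $p_2=ae^{-u}/(2\cosh u)$ with $u>0$. Put
$$v=(2\cosh u)^{-2\alpha},\qquad\phi_\beta=\frac{p_1^\beta+p_2^\beta}{a^\beta}=\frac{2\cosh\beta u}{(2\cosh u)^\beta}.$$
Up to an additive constant, $F$ is a nonnegative combination of $\phi_{2\alpha}$, $\phi_\alpha$ and $v$, with a positive coefficient on $\phi_{2\alpha}$. Differentiation gives
$$-\frac{d\phi_\beta}{dv}=\frac\beta\alpha\,(2\cosh u)^{2\alpha-\beta}\,\frac{\sinh((\beta-1)u)}{\sinh u}.$$
For $\beta=2\alpha$ this is strictly increasing in $u$, because $2\alpha-1>1$. For $\beta=\alpha$ its logarithmic derivative in $u$ is
$$\alpha\tanh u+(\alpha-1)\coth((\alpha-1)u)-\coth u\ \ge\ \frac1u-\frac2{\sinh2u}>0 .$$
Since $v$ decreases with $u$, the function $F$ is strictly convex in $v$ on $(0,4^{-\alpha})$. It has no maximum inside this interval, a contradiction. $\square$

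**Proof of Proposition 2 for $t<1$.** We use the random selection familiar from resolvability (Hayashi, 2006). Write $P=\mathrm EW$ for a random population $W$, and let $Q$ be the average of $k$ independent copies $W_1,\dots,W_k$. Sums run over the support of $P$.

By symmetry, and by Jensen's inequality conditionally on $W_1$,
$$\mathrm E\sqrt{Q(x)}=\mathrm E\frac{W_1(x)}{\sqrt{Q(x)}}\ge\mathrm E\frac{W(x)}{\sqrt{P(x)+W(x)/k}},$$
with the convention $0/0=0$. Since $1-(1+s)^{-1/2}\le\min(1,s)\le s^t$ for $s\ge0$,
$$\mathrm E\,\mathbf h^2(P,Q)\le\frac2{k^t}\sum_x\frac{\mathrm E\,W(x)^{1+t}}{P(x)^t}\le\frac2{k^t}\sum_x\big(\mathrm E\,W(x)^\alpha\big)^{1-t}.$$
The last step is Hölder's inequality applied to the product $W(x)^t\cdot W(x)$.

Let $q=\bigotimes_lq_{y_l}$, where $y_l$ attains the minimum defining $z_{A_l}(t)$. A second use of Hölder's inequality gives
$$\sum_x\big(\mathrm E\,W(x)^\alpha\big)^{1-t}\le\Big(\mathrm E\sum_xW(x)^\alpha q(x)^{1-\alpha}\Big)^{1-t}.$$
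The inner sum factorizes over the loci, and each factor has the form treated in Lemma 2. By (3), the factor of locus $l$ is at most $\max_rF_r(y_l)=z_{A_l}(t)^{\alpha-1}$. As $(\alpha-1)(1-t)=t$, we get $\mathrm E\,\mathbf h^2(P,Q)\le2(Z(t)/k)^t$. $\square$

**Proof of Proposition 2 for $t\ge1$.** Here we match some genotype probabilities exactly and round the weights with small variance on the others. Exact matching of leading coordinates is used in kernel quadrature (Hayakawa, Oberhauser and Lyons, 2022). The choice of rounding direction adapts an idea of Bansal (2019).

Put $\omega(x)=2^{-\sum_l\eta(x^l)}$. Every population satisfies $W(x)\le\omega(x)$, and $\sum_x\omega(x)^{1/t}=Z(t)$. Let $B$ consist of $k-1$ genotypes with the largest values of $\omega$, or of all genotypes if there are fewer. For $x\notin B$ we have $\omega(x)^{1/t}\le Z(t)/k$, whence
$$\frac1k\sum_{x\notin B}\omega(x)\le\big(Z(t)/k\big)^t.\tag{7}$$

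Write $P=\sum_{i=1}^M\mu_iW_i$ with $0<\mu_i\le1/k$, repeating populations if necessary. Let $v_i$ be the vector with coordinates $W_i(x)/\sqrt{P(x)}$, for $x\notin B$ with $P(x)>0$. Consider the polytope of the $a\in[0,1]^M$ such that
$$\sum_ia_i=k,\qquad\sum_ia_iW_i(x)=kP(x)\quad(x\in B).$$
It is defined by at most $k$ equations and contains $a^0=k\mu$. Among the minimizers on this polytope of
$$\Phi(a)=\Big\|\sum_i(a_i-a_i^0)v_i\Big\|^2+2\sum_i\|v_i\|^2a_i(1-a_i),$$
choose one for which the set $T=\{i:0<a_i<1\}$ is smallest.

Suppose $|T|>2k$. A Gram matrix of unit vectors has trace equal to its order, so at most half of its eigenvalues exceed $2$. Apply this to the normalized nonzero vectors $v_i$, $i\in T$. It follows that the quadratic form
$$d\mapsto\Big\|\sum_{i\in T}d_iv_i\Big\|^2-2\sum_{i\in T}d_i^2\|v_i\|^2$$
is nonpositive on a subspace of $\mathbb R^T$ of dimension at least $|T|/2>k$. This subspace contains some $d\neq0$ that preserves the equations.

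Along the line $a+\mathbb Rd$, the function $\Phi$ is concave and has a local minimum at $a$. It is therefore constant on the segment of that line lying in the polytope. An endpoint of the segment is a minimizer with a smaller set $T$, a contradiction.

Thus $|T|\le2k$, and at most $k$ coordinates of $a$ equal $1$. The mixture $Q=k^{-1}\sum_ia_iW_i$ belongs to $\mathcal M_{3k}$, agrees with $P$ on $B$, and vanishes wherever $P$ does. Consequently
$$\mathbf h^2(P,Q)\le\sum_x\frac{(Q(x)-P(x))^2}{P(x)}\le\frac{\Phi(a)}{k^2}\le\frac{\Phi(a^0)}{k^2}\le\frac2k\sum_i\mu_i\|v_i\|^2\le\frac2k\sum_{x\notin B}\omega(x).$$
Inequality (7) finishes the proof. $\square$

## Appendix B. Construction of private families

**Proof of Lemma 1.** We have
$$tI-\Delta=tH_1-J+(1-t)H_2 .$$
For $0\le t<1$ the coefficient of $H_2$ is positive, so all maximizers are saturated.

Let $0<t<1$, and write $q_y(\eta)$ for the mass that $q_y$ gives to one genotype of kind $\eta$. Then $H_1=\inf_y\mathrm E\ln(1/q_y(\eta))$. The expression
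$$t\,\mathrm E\ln\frac1{q_y(\eta)}-J+(1-t)H_2$$
is concave in $\nu$, convex in $y$ and continuous. By the minimax theorem of Sion (1958), the maximum over $\nu$ and the infimum over $y$ can be exchanged. For fixed $y$, maximizing over $\nu(\eta\mid r)$ by the Gibbs formula, and then over the law of $r$, gives
$$(1-t)\max_r\ln\sum_\eta b_r(\eta)\Big(\frac{2^\eta}{r^2}\Big)^\alpha q_y(\eta)^{1-\alpha}=(1-t)\max_r\ln F_r(y).$$
The infimum over $y$ is $t\ln z_A(t)$.

Let $t\ge1$. We have $H_2\ge0$ and $J\ge(\ln2)\,\mathrm E\eta$. Each is an equality exactly when $r=1+\eta$ almost surely. Therefore
$$tI-\Delta\le tH_1-(\ln2)\,\mathrm E\eta\le t\ln\Big(A+\binom A22^{-1/t}\Big).$$
Equality holds exactly when $r=1+\eta$ and $\nu(\eta=1)=\binom A22^{-1/t}/z_A(t)$.

For $\sigma=1$, the maximum of $I=H_1-H_2$ is $\ln(A(A+1)/2)$, and attaining it again forces $r=1+\eta$. A law with $r=1+\eta$ is the only one with its marginals, because $(1,1)$ is excluded. It is therefore saturated. $\square$

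**Proof of Proposition 3.** Choose a law $\nu'$ within $O(1/\ell)$ of $\nu$ such that $\ell\nu'$ is integer-valued. Put $\epsilon_\ell=\ln(\ell+1)/\ell$. The functions $H_1$, $H_2$ and $J$ are sums of entropies and linear terms, so a perturbation of size $O(1/\ell)$ changes them by $O(\epsilon_\ell)$.

Let $\mathcal U$ be the set of sequences $U=(U_1,\dots,U_\ell)$ of allele sets whose sizes have the empirical law of $r$ under $\nu'$. Let $\mathcal V$ be the set of genotypes with exactly $\ell\nu'(\eta=1)$ heterozygous loci. Call $x\in\mathcal V$ *compatible* with $U\in\mathcal U$ if both alleles of $x^l$ lie in $U_l$ for every $l$. For $x\in\mathcal V$,
$$W_U(x)=e^{-\ell J(\nu')}\ \text{ if $x$ is compatible with $U$},\qquad W_U(x)=0\ \text{ otherwise}.$$

Permutations of the loci, and of the alleles at each locus, act transitively on $\mathcal U$ and on $\mathcal V$, and they preserve compatibility. Hence every $U$ is compatible with the same number $d\ge1$ of genotypes. Every genotype is compatible with a proportion $1/M$ of $\mathcal U$, where $M=|\mathcal V|/d$.

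The usual estimates for binomial coefficients give $\ln|\mathcal V|=\ell(H_1(\nu)+O(\epsilon_\ell))$. To estimate $d$, sort the compatible genotypes by the empirical law $\nu''$ of the pairs $(|U_l|,\eta(x^l))$. There are $(\ell+1)^{O(1)}$ such laws, all with the marginals of $\nu'$, and each accounts for $\exp\{\ell(H_2(\nu'')+O(\epsilon_\ell))\}$ genotypes. The law $\nu'$ is one of them.

Conversely, any $\nu''$ can be given the marginals of $\nu$ by moving mass $O(1/\ell)$. First correct the law of $r$. Then move mass between $(r,0)$ and $(r,1)$ for $r\ge2$, which is possible because $\nu(\eta=1)\le\nu(r\ge2)$. Saturation now gives $H_2(\nu'')\le H_2(\nu)+O(\epsilon_\ell)$. It follows that $\ln d=\ell(H_2(\nu)+O(\epsilon_\ell))$, and so
$$M=e^{\ell I(\nu)+O(\ln(\ell+1))},\qquad W_U(\mathcal V)=d\,e^{-\ell J(\nu')}=e^{-\ell\Delta(\nu)+O(\ln(\ell+1))}.$$

Draw $k=\lceil M/4\rceil$ independent uniform elements of $\mathcal U$. Let $B_i\subset\mathcal V$ consist of the genotypes compatible with the $i$th element and with no other. Given the $i$th element, each of its $d$ genotypes is lost with probability at most $(k-1)/M<1/4$. By Markov's inequality, $|B_i|\ge d/2$ with probability at least $1/2$. In some draw this holds for at least $k/2$ indices. The corresponding populations form a private family of size at least $M/8$ and mass at least $W_U(\mathcal V)/2$. $\square$
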